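# Complexity of generalized subconvexlikeness for quadratic maps and generalized fractional programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the complexity of recognizing convexlike, subconvexlike and generalized subconvexlike quadratic maps with rational coefficients on the unit cube. When the number of components is part of the input, all three problems are complete for the universal-existential theory of the reals, $\forall\exists\mathbb R$. For any fixed number $n\ge2$ of components they are $\Pi_2^p$-complete, except that generalized subconvexlikeness of two functions is coDP-complete. Convexity of the range and surjectivity of homogeneous quadratic maps on $\mathbb R^d$ are also $\forall\exists\mathbb R$-complete when both dimensions are part of the input. As applications, the convexity hypotheses in the duality and saddle-point theorems of Yang, Yang and Teo are $\forall\exists\mathbb R$-complete for quadratic data, on the cube and on the ball respectively.

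*Keywords:* Generalized fractional programming; Generalized subconvexlikeness; Theorems of alternative; Quadratic maps; Theory of the reals; Computational complexity

## 1. Introduction

We are concerned with the convexity hypotheses used in the study of the problem

$$
\text{(P)}\qquad \bar\theta=\inf_{x\in K}\Big\{\max_{1\le i\le p}\frac{f_i(x)}{g_i(x)}\ \Big|\ h_j(x)\le0,\ j=1,\dots,m\Big\}.
$$

Here $K\subset\mathbb R^d$, each $g_i$ is positive on $K$, and some point is feasible.

In [1], Xu proved duality theorems for (P) with convex data. Later, Yang, Yang and Teo [2] obtained theorems of alternative, duality theorems and a saddle-point criterion under generalized subconvexlikeness. This notion is due to Yang [3], and extends the convexlike functions of Fan [4] and the subconvexlike functions of Jeyakumar [5]. Convexity of a quadratic function can be checked in polynomial time. One may therefore ask whether, for quadratic data, the hypotheses of [2] can be put in a checkable form.

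In [6], Dines showed that two quadratic forms always have a convex joint range. Flores-Bazán and Opazo [7] characterized the pairs of inhomogeneous quadratics with this property. For many quadratics on $\mathbb R^d$, Ramana and Goldman [8] proved that deciding convexity of the range is NP-hard. This is the closest earlier result, and we know of no stronger lower bound. NP-hardness is also known for convexity of quartic polynomials [9] and of cubic polynomials on a box [10]. At the second level of the theory of the reals, Bürgisser and Cucker [11] classified surjectivity of maps given by algebraic circuits with sign tests. More recently, Schaefer and Štefankovič [12] found complete problems with bounded quantifiers, which are our starting point.

In this paper, we first prove that the hypotheses of the theorems of alternative in [2] are $\forall\exists\mathbb R$-complete for quadratic maps on $[0,1]^d$. The lower bound holds for every condition between convexity of the range and generalized subconvexlikeness. Next we treat a fixed number of functions. With $d$ part of the input, the outcome on the cube is as follows.

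| Number $n$ of quadratics | Convex range, convexlike, subconvexlike | Generalized subconvexlike |
|---|---|---|
| $1$ | always true | always true |
| $2$ | $\Pi_2^p$-complete | coDP-complete |
| fixed $n\ge3$ | $\Pi_2^p$-complete | $\Pi_2^p$-complete |
| part of the input | $\forall\exists\mathbb R$-complete | $\forall\exists\mathbb R$-complete |

Finally, we apply these results and a second construction to the duality and saddle-point theorems for (P). The second construction also shows that the problem of Ramana and Goldman is $\forall\exists\mathbb R$-complete, even for homogeneous maps.

## 2. Hypotheses of theorems of alternative

Vector inequalities are componentwise, and $e=(1,\dots,1)^T$. A *quadratic map* has components of degree at most two, with rational coefficients written in binary. All reductions are polynomial-time many-one reductions.

**Definition 2.1.** A map $f:\Gamma\to\mathbb R^n$ is *generalized subconvexlike* if, for all $x,y\in\Gamma$, $\alpha\in[0,1]$ and $\epsilon>0$, there are $z\in\Gamma$ and $k>0$ with

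$$
kf(z)\le\alpha f(x)+(1-\alpha)f(y)+\epsilon e. \tag{2.1}
$$

It is *subconvexlike* if one can always take $k=1$, and *convexlike* if this remains true for $\epsilon=0$.

Replacing $e$ by another positive vector, as in [2], gives the same notions. We consider five properties:

- (C0) $f(\Gamma)$ is convex;
- (C1) $f$ is convexlike;
- (C2) $f$ is subconvexlike;
- (C3) $f$ is generalized subconvexlike;
- (C4) $f-b$ is generalized subconvexlike for every vector $b>0$.

Properties (C2), (C3) and (C4) are the convexity hypotheses of Corollary 2.1, Theorem 2.1 and Theorem 2.2 of [2], respectively. We have (C0) ⇒ (C1) ⇒ (C2), and (C2) implies both (C3) and (C4). For a continuous map on a compact set, (C1) and (C2) are equivalent.

The class $\forall\exists\mathbb R$ consists of the problems reducible to deciding sentences $\forall x\,\exists y\,\varphi(x,y)$. Here $x,y$ are real vectors and $\varphi$ is a Boolean combination of integer polynomial inequalities. The complementary class is $\exists\forall\mathbb R$. The Boolean analogue of $\forall\exists\mathbb R$ is its subclass $\Pi_2^p$.

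**Theorem 2.1** (Complete problems). (i) [12] *It is $\forall\exists\mathbb R$-complete to decide sentences*

$$
\forall x\in[0,1]^r\ \exists y\in[0,1]^s:\quad P(x,y)=0, \tag{2.2}
$$

*where $P$ is an integer polynomial whose degree is bounded by an absolute constant.*

(ii) [13] *It is $\Pi_2^p$-complete to decide sentences*

$$
\forall u\in\{0,1\}^r\ \exists v\in\{0,1\}^s:\quad\varphi(u,v), \tag{2.3}
$$

*where $\varphi$ is in conjunctive normal form.*

It is easy to rewrite (2.2) as a system of quadratic equations. The difficulty is that convexity of the range concerns all right-hand sides of the system. We need a system that is solvable for every right-hand side in a box when (2.2) is true.

For $z\in[0,1]^N$ with $4\nu$ distinct marked coordinates $a_i,a_i',b_i,b_i'$, put

$$
\Phi(z)=(a_ia_i'-b_ib_i')_{i=1}^{\nu}\in[-1,1]^\nu .
$$

**Lemma 2.1.** *From a sentence (2.2) one can construct, in polynomial time, such a map $\Phi$ and a quadratic $\pi\ge0$ on $[0,1]^N$ for which the set*

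$$
S=\{\Phi(z)\mid z\in[0,1]^N,\ \pi(z)=0\}
$$

*contains $-e$, equals $[-1,1]^\nu$ if the sentence is true, and is not convex if it is false. For a sentence (2.3), the same can be done with $\nu=1$.*

**Proof.** We use a standard encoding of linear and binary constraints. A linear inequality $\ell\ge0$ contributes the term $(\ell-C\zeta)^2$ to $\pi$, where $\zeta\in[0,1]$ is a new variable and $C>0$ bounds $\ell$ on the cube. A restriction $\sigma\in\{0,1\}$ contributes $\sigma(1-\sigma)$. It therefore suffices to describe $S$ by constraints of these two kinds.

Consider (2.2). Introduce existential variables in $[0,1]$ for the monomials of $P$, one multiplication at a time. Then $P$ becomes an affine function $\ell$. For large $C$, the function $\frac12+\ell/C$ takes values in $[0,1]$, and $P=0$ becomes $\frac12+\ell/C=\frac12$. Write each equation as two inequalities. After enlarging $y$, the condition in (2.2) becomes a nonempty system

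$$
q_j(x,y):=\ell_{j1}\ell_{j2}-\ell_{j3}\ell_{j4}\le0,\qquad j=1,\dots,J, \tag{2.4}
$$

where each factor is affine, possibly constant, and maps the cube into $[0,1]$.

For each $x_i$, take a marked quadruple constrained by

$$
a=x_i,\qquad b=1-x_i,\qquad a'=b'=1. \tag{2.5}
$$

The corresponding component of $\Phi$ is $2x_i-1$.

For each $j$, take a marked quadruple and a binary variable $\sigma$, and require

$$
\begin{aligned}
&a\ge\ell_{j1},\quad a'\ge\ell_{j2},\quad b\le\ell_{j3},\quad b'\le\ell_{j4}&&\text{if }\sigma=1,\\
&b\ge\ell_{j1},\quad b'\ge\ell_{j2},\quad a\le\ell_{j3},\quad a'\le\ell_{j4}&&\text{if }\sigma=0.
\end{aligned}
$$

These conditions become linear when the first row is relaxed by $1-\sigma$ and the second by $\sigma$. For fixed $(x,y)$, the number $aa'-bb'$ ranges over $[q_j,1]$ if $\sigma=1$, and over $[-1,-q_j]$ if $\sigma=0$. Hence

$$
S=\bigcup_{(x,y)}\ \{2x-e\}\times\prod_{j=1}^J\big([-1,-q_j(x,y)]\cup[q_j(x,y),1]\big). \tag{2.6}
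$$

The $j$th factor always contains $\pm1$. It equals $[-1,1]$ if $q_j\le0$, and it omits $0$ otherwise. Thus $-e\in S$, and $S$ is the whole box if (2.2) is true. If (2.2) fails at $x$, then $S$ contains the two points $(2x-e,\pm e)$ but not their midpoint.

Now consider (2.3). Add two universal variables $u',u''$, and append $\neg u'\vee u''$ to every clause. This preserves the truth value, so we may assume that $\varphi$ is satisfiable for $u=0$ and for $u=e$. Impose the clauses as linear inequalities on binary variables, together with

$$
x_1=\sum_{i=1}^r2^{-i}u_i+2^{-r}\xi,\qquad\xi\in[0,1].
$$

Use the single quadruple (2.5). The possible values of $x_1$ form the union of the dyadic intervals indexed by those $u$ for which $\varphi(u,\cdot)$ is satisfiable. This union contains $0$ and $1$, and it equals $[0,1]$ exactly when (2.3) is true. □

The next lemma removes the constraint $\pi=0$ while keeping control of the entire range.

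**Lemma 2.2.** *Given $\Phi$, $\pi$ and $S$ as above, one can construct in polynomial time a quadratic map*

$$
(\Psi,t):[0,1]^d\to[-1,1]^\nu\times[0,1]
$$

*whose range contains $S\times[0,1]$, and for which $t=0$ implies $\Psi\in S$.*

**Proof.** Let $C\ge2\nu$ be an integer bounding the sum of the absolute values of the coefficients of $\pi$. Then $\pi(z)\le\pi(0)+Ce^Tz$ on the cube. With new variables $c_i,c_i',\tau\in[0,1]$, put

$$
\begin{aligned}
\Psi_i&=[a_ia_i'+(1-a_i)c_i]-[b_ib_i'+(1-b_i)c_i'],\\
T&=\pi(z)+(1-\tau)\sum_i(c_i+c_i')+\tau C(N+1-e^Tz).
\end{aligned}
$$

Both brackets lie in $[0,1]$. The function $T$ is affine in $\tau$, and checking $\tau=0,1$ gives

$$
0\le T\le T_0:=\pi(0)+C(N+1).
$$

Let $t=T/T_0$. Then $t=0$ exactly when $\pi(z)=0$, $\tau=0$ and $c=c'=0$. In that case $\Psi=\Phi(z)\in S$.

Start at any such point, and let $\mu_i=a_ia_i'$ and $\mu_i'=b_ib_i'$. Move along three successive line segments:

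1. move $(a_i',c_i)$ to $(\mu_i,\mu_i)$ and $(b_i',c_i')$ to $(\mu_i',\mu_i')$;
2. move all $a_i$ and $b_i$ to $0$;
3. move the remaining coordinates of $z$ to $0$, and $\tau$ to $1$.

Each bracket stays constant, while $t$ passes continuously from $0$ to $1$. Hence the range contains $S\times[0,1]$. □

**Theorem 2.2.** *From a sentence (2.2) one can construct in polynomial time a quadratic map $h:[0,1]^d\to\mathbb R^m$ with the following properties, where $f=(m,h)$ has the constant $m$ as its first component.*

(a) *The system $h(x)<0$ has a solution.*

(b) *If the sentence is true, then $h$ and $f$ have convex ranges.*

(c) *If it is false, then $h$ is not subconvexlike, and $f+b$ fails to be generalized subconvexlike for every $b$ in some neighbourhood of $0$.*

*For a sentence (2.3), the same can be done with $m=2$.*

**Proof.** Apply Lemmas 2.1 and 2.2, and set

$$
m=\nu+1,\qquad h=(\Psi,\ t-m-e^T\Psi).
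$$

Then

$$
e^Tf=t\ge0. \tag{2.7}
$$

At a point with $(\Psi,t)=(-e,0)$ we have $h=-e$, which proves (a). If the sentence is true, the range of $(\Psi,t)$ is a box. The ranges of $h$ and $f$ are affine images of it, which proves (b).

Suppose that the sentence is false. There are points $x,y$ with $t(x)=t(y)=0$, and $\alpha\in(0,1)$, such that

$$
s^*=\alpha\Psi(x)+(1-\alpha)\Psi(y)\notin S.
$$

Put $f^*=\alpha f(x)+(1-\alpha)f(y)$. We claim that

$$
kf(z)\le f^*,\qquad k\ge0,\quad z\in[0,1]^d, \tag{2.8}
$$

has no solution. Since $e^Tf^*=0$, (2.7) forces equality in (2.8). The first component then gives $k=1$. Thus $t(z)=0$ and $\Psi(z)=s^*$, contrary to Lemma 2.2.

Taking $k=1$ shows that $h$ is not convexlike, and hence not subconvexlike. Finally, suppose that $f+b_j$ is generalized subconvexlike for a sequence $b_j\to0$. Then there are $z_j$ and $k_j>0$ with

$$
k_j(f(z_j)+b_j)\le f^*+b_j+e/j.
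$$

The first component shows that $(k_j)$ is bounded. A convergent subsequence yields a solution of (2.8), a contradiction. □

**Corollary 2.1.** *For quadratic maps $[0,1]^d\to\mathbb R^n$, with $d$ and $n$ part of the input, each of (C0)–(C4) is $\forall\exists\mathbb R$-complete. Every property that follows from (C0) and implies (C3) or (C4) is $\forall\exists\mathbb R$-hard.*

**Proof.** Each of the five definitions is a universal-existential sentence of polynomial length. The map $f$ of Theorem 2.2 satisfies (C0) if (2.2) is true, and violates both (C3) and (C4) otherwise. □

**Remark 2.1.** Typical verification criteria ask for a certificate, such as a multiplier or a positive semidefinite matrix, for which certain polynomial inequalities hold everywhere. If such a criterion can be written down in polynomial time, it belongs to $\exists\forall\mathbb R$. Unless $\forall\exists\mathbb R=\exists\forall\mathbb R$, no sufficient condition of this kind for (C3) or (C4) covers even the quadratic maps with convex range.

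**Remark 2.2.** The construction also gives an unconditional bound on the tolerance in (2.1). For $J\ge2$, take as (2.4) the familiar repeated-squaring system

$$
\tfrac14\le y_1,\quad y_1^2\le y_2,\quad\dots,\quad y_{J-1}^2\le x.
$$

It is solvable exactly when $x\ge\delta=2^{-2^J}$. The resulting $f$ has $O(J)$ variables and components, with coefficients of $O(\log J)$ bits, and is not generalized subconvexlike. By (2.6), any point of $[-1,1]^\nu\times[0,1]$ becomes a value of $(\Psi,t)$ after its first coordinate is changed by at most $2\delta$. Hence (2.1) is always solvable with $k=1$ and $\epsilon=2^{1-2^J}$. The proof of Theorem 3.1 will show that such doubly exponential behaviour is impossible for a fixed number of components.

## 3. Theorems of alternative with a fixed number of functions

We use the following consequence of effective quantifier elimination [14, Theorem 14.16] and Cauchy's bound on roots.

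**Lemma 3.1** [14]. *Let $E\subset\mathbb R$ be defined by a prenex formula with at most two quantifier blocks and $v$ variables. Suppose that its polynomials have degree at most $D\ge2$ and integer coefficients of at most $\beta$ bits. Then every nonzero boundary point $\gamma$ of $E$ satisfies*

$$
\big|\log_2|\gamma|\big|\le\beta D^{O(v^2)}.
$$

*The bound does not depend on the number of polynomials.*

The next lemma replaces the $d$ variables of a quadratic map by boundedly many parameters. The idea of parametrizing critical points by multipliers is taken from Grigoriev and Pasechnik [15].

**Lemma 3.2.** *Fix $n$, and let $f:[0,1]^d\to\mathbb R^n$ be quadratic, of encoding length $L\ge d$. There is a quantifier-free formula $V(b,\theta)$, with $\theta\in\mathbb R^{n(n+2)}$, such that*

$$
b\in f([0,1]^d)\iff\exists\theta\ V(b,\theta).
$$

*Its polynomials have degree and coefficient bit size $L^{O(1)}$, although their number may be exponential.*

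**Proof.** Let $b$ be a value of $f$, and let $z$ be the lexicographically largest point of $f^{-1}(b)$. Let $A_0$ be the affine hull of the smallest face of the cube containing $z$. A neighbourhood of $z$ in $A_0$ lies in the cube. We construct affine subspaces $A_0\supset A_1\supset\cdots$ containing $z$.

Suppose that $\dim A_j>0$. Let $x_i$ be the first coordinate that is not constant on $A_j$. Choose components $f_l$, $l\in I$, whose restrictions to $A_j$ form a basis for the span of all the components modulo constants. Then $z$ is a local maximizer of $x_i$ on $A_j$ subject to $f_l=b_l$, $l\in I$.

By the Fritz John rule, $z$ is a critical point on $A_j$ of

$$
\psi=\lambda_0x_i+\sum_{l\in I}\lambda_lf_l
$$

for some nonzero $\lambda$. Since $x_i$ is not constant on $A_j$, some $\lambda_l$ with $l\in I$ is nonzero.

Let $A_{j+1}$ be the set of critical points of $\psi|_{A_j}$ with $x_i=z_i$. It is an affine subspace containing $z$. Both $\psi$ and $x_i$ are constant on it, and hence so is $\sum_{l\in I}\lambda_lf_l$. The dimension of the span modulo constants therefore drops. After at most $n$ steps we reach $A_j=\{z\}$.

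Each step uses $n+2$ real parameters, namely $\lambda_0,\dots,\lambda_n$ and $z_i$, with unused multipliers set to zero. Suppose that $A_j$ is parametrized as $(c+Bw)/Q$, where $Q$ and the entries of $c,B$ are integer polynomials in the earlier parameters. After denominators are cleared, $A_{j+1}$ is given by at most $d+1$ linear equations in $w$ with polynomial coefficients. Choose a largest submatrix that is nonsingular at the actual parameter values. Cramer's rule gives a parametrization of $A_{j+1}$ of the same form.

The determinants have order at most $d$ and involve boundedly many parameters. So each step increases degrees and bit sizes by a factor $L^{O(1)}$. Consequently $z=R(\theta)$, where $R$ is a rational map of degree and bit size $L^{O(1)}$. This map depends only on finitely many choices of a face, indices and submatrices.

Let $V$ be the disjunction, over all these maps $R$, of the statement that $R(\theta)$ is defined, lies in the cube, and satisfies $f(R(\theta))=b$. □

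Thus Lemma 3.1 gives bounds of the form $2^{\pm L^{O(1)}}$ for two-block formulas that quantify over boundedly many scalars and values of $f$.

**Theorem 3.1.** *For quadratic maps $[0,1]^d\to\mathbb R^n$ with $n$ fixed, properties (C0), (C1) and (C2) are $\Pi_2^p$-complete if $n\ge2$. Property (C3) is $\Pi_2^p$-complete if $n\ge3$.*

**Proof.** Hardness follows from Theorem 2.2 with $m=2$, using $h$ for (C0)–(C2) and $f$ for (C3). For larger $n$, repeat a component.

For membership, let $\mathcal A(\epsilon,\kappa)$ be the following statement: for all $x,y\in[0,1]^d$ and $\alpha\in[0,1]$, inequality (2.1) holds strictly for some $z\in[0,1]^d$ and $k\in[1/\kappa,\kappa]$. For $\kappa=\infty$ we allow all $k>0$. By compactness, $\mathcal A(\epsilon,\infty)$ implies $\mathcal A(\epsilon,\kappa)$ for some finite $\kappa$.

Apply Lemmas 3.1 and 3.2 to the interval $\{\epsilon>0\mid\mathcal A(\epsilon,\infty)\}$. We obtain $\epsilon_0=2^{-L^{O(1)}}$, depending only on $L$ and $n$, such that $\mathcal A(3\epsilon_0,\infty)$ implies (C3). Apply them next to $\{\kappa\ge1\mid\mathcal A(\epsilon_0,\kappa)\}$. We obtain $\kappa_0=2^{L^{O(1)}}$ such that (C3) implies $\mathcal A(\epsilon_0,\kappa_0)$.

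Choose a dyadic grid of mesh $2^{-L^{O(1)}}$, so fine that rounding $x,y,z,\alpha$ and $k\in[1/\kappa_0,\kappa_0]$ changes each side of (2.1) by less than $\epsilon_0$. Let $\mathcal A'$ be $\mathcal A(2\epsilon_0,\kappa_0)$ with all variables restricted to this grid. Then

$$
\text{(C3)}\Rightarrow\mathcal A(\epsilon_0,\kappa_0)\Rightarrow\mathcal A'\Rightarrow\mathcal A(3\epsilon_0,\infty)\Rightarrow\text{(C3)},
$$

and $\mathcal A'$ is a $\Pi_2^p$ condition.

The same argument with $k=1$ throughout treats (C2), and hence (C1). Finally, $f$ satisfies (C0) exactly when $(f,-f)$ satisfies (C1). □

For two functions, generalized subconvexlikeness amounts to the validity of the alternative itself. This is a form of the two-dimensional result of Flores-Bazán, Hadjisavvas and Vera [16], and we include the short argument. Recall that coDP consists of the unions of a language in NP with a language in coNP.

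**Theorem 3.2.** *Generalized subconvexlikeness of quadratic maps $[0,1]^d\to\mathbb R^2$ is coDP-complete.*

**Proof.** Call $\alpha f(x)+(1-\alpha)f(y)$ a mixture. We first show that

$$
\text{(C3)}\iff\text{some value of }f\text{ is}<0,\ \text{or no mixture is}<0. \tag{3.1}
$$

Under (C3), a negative mixture gives a negative value by (2.1). Conversely, if $f(z)<0$, then (2.1) holds for large $k$.

Suppose that no mixture is negative, and let $w$ be a mixture of $f(x)$ and $f(y)$. If $w\ge0$, a small $k$ works. Otherwise assume that $w_1<0$. The closed convex cone generated by $f(x)$ and $f(y)$ contains no negative vector. So there is a largest $\gamma\ge0$ for which it contains $(w_1,w_2-\gamma)$. This nonzero boundary point of the cone is a positive multiple of $f(x)$ or $f(y)$, and it is at most $w$. This proves (3.1).

By Lemmas 3.1 and 3.2, the minimum of the larger component, over values or over mixtures, is either nonnegative or at most $-2^{-L^{O(1)}}$. Rounding shows that the existence of a negative value, and that of a negative mixture, are both in NP. Hence (C3) is in coDP.

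It is DP-complete to decide whether the independence number $\iota$ of a graph equals a given integer $l$ [17]. We use the well-known formula

$$
\iota=\max_{z\in[0,1]^d}\Big(\sum_iz_i-\sum_{\text{edges }ij}z_iz_j\Big).
$$

Indeed, the maximum is attained at a binary vector, and removing an endpoint of a selected edge never decreases the expression. For $u\in[-1,1]$, which may be rescaled to $[0,1]$, put

$$
\psi=l-\sum_iz_i+\sum_{\text{edges }ij}z_iz_j+\tfrac12-u^2,\qquad f=(\psi+u,\psi-u).
$$

The minimum of the larger component over values is $l-\iota+\frac12$. Over mixtures it is $l-\iota-\frac12$, attained by averaging $u=1$ and $u=-1$. By (3.1), property (C3) fails exactly when $\iota=l$. □

## 4. Hypotheses of duality theorems

Write $F=(f_i)$, $G=(g_i)$ and $h=(h_j)$ for the data of (P). The first dual in [2] has value

$$
v(D_1)=\sup_{u>0,\,v>0}\ \inf_{x\in K}GL(x,u,v),\qquad GL(x,u,v)=\frac{u^TF(x)+v^Th(x)}{u^TG(x)}.
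$$

Weak duality gives $v(D_1)\le\bar\theta$. The convexity hypotheses of the two strong duality theorems [2, Theorems 3.2 and 3.3] are:

- (H1) $(F-\bar\theta G+\epsilon e,\ h)$ is generalized subconvexlike for every $\epsilon>0$;
- (H2) $(\max_i(f_i-\bar\theta g_i)+\epsilon,\ h)$ is generalized subconvexlike for every $\epsilon>0$.

Here and below, instances of (P) are assumed to be feasible and to have positive denominators.

**Theorem 4.1.** *For (P) with quadratic data on $K=[0,1]^d$, both (H1) and (H2) are $\forall\exists\mathbb R$-complete. They remain hard when $p=1$, $\bar\theta=0$ and Slater's condition holds. Under these restrictions and with $m=2$, they are $\Pi_2^p$-hard.*

**Proof.** The relation $\theta>\bar\theta$ is existential. By compactness, the relation $\theta<\bar\theta$ is universal. Either hypothesis says that, for every $\theta$, one of these relations holds or the stated condition holds with $\theta$ in place of $\bar\theta$. This is a universal-existential sentence of polynomial length.

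For hardness, take $f_1=0$, $g_1=1$, and $h$ from Theorem 2.2. Slater's condition holds by (a), and $\bar\theta=0$. Both hypotheses say that $(\epsilon,h)$ is generalized subconvexlike for all $\epsilon>0$. This holds for a true sentence by (b). For a false sentence it fails at $\epsilon=m$ by (c). □

The conclusion of the first duality theorem, in contrast, has a certificate of the kind described in Remark 2.1.

**Theorem 4.2.** *For (P) with quadratic data on $[0,1]^d$, deciding whether $v(D_1)=\bar\theta$ belongs to $\exists\forall\mathbb R$.*

**Proof.** We claim that $v(D_1)=\bar\theta$ exactly when some feasible point has an objective value $\theta$ for which

$$
\bar F-\theta\bar G<0,\qquad\bar h\le0,\qquad(\bar F,\bar G,\bar h)\in\operatorname{conv}\big((F,G,h)(K)\big) \tag{4.1}
$$

has no solution. By Carathéodory's theorem, this is an existential-universal condition of polynomial length.

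If (4.1) is solvable for $\theta=\bar\theta$, it is solvable for some $\theta'<\bar\theta$. Then every pair $u,v>0$ has $GL(x,u,v)<\theta'$ for some $x$, so $v(D_1)<\bar\theta$. Since $\bar\theta$ is attained, this proves necessity.

Conversely, let (4.1) be unsolvable for a feasible objective value $\theta$, and let $\theta'<\theta$. The compact convex hull of $(F-\theta'G,h)(K)$ misses the nonpositive orthant. Strict separation, followed by a small perturbation of the multiplier, gives $u,v>0$ with $GL(\cdot,u,v)>\theta'$ on $K$. Hence $v(D_1)\ge\theta\ge\bar\theta$, and weak duality gives equality. □

**Remark 4.1.** Unless $\forall\exists\mathbb R=\exists\forall\mathbb R$, checking (H1) cannot be reduced to checking the absence of the duality gap that it is used to exclude.

## 5. Saddle-point type optimality and quadratic forms

The convexity hypothesis of the saddle-point theorem [2, Theorem 4.1] is:

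- (H3) $(F-\bar\theta G,\ h)$ is generalized subconvexlike.

This map is nonpositive at an optimal solution, so it cannot have the positive constant component used in Theorem 2.2. We use homogeneity instead.

**Theorem 5.1.** *From a sentence (2.2) one can construct in polynomial time a homogeneous quadratic map $H:\mathbb R^d\to\mathbb R^n$ such that:*

(a) *every vector of $\mathbb R^n$ is a sum of two values of $H$;*

(b) *if the sentence is true, then $H$ is surjective;*

(c) *if it is false, then the range of $H$ is not dense.*

**Proof.** Multiplying $P$ by a new universal variable preserves the truth value. We may therefore assume that $P(0,y)=0$ for all $y$. For $w=(w_1,\dots,w_{r+s})\in(\mathbb R^2)^{r+s}$, put

$$
W(w)=P(w_{1,1}^2,\dots,w_{r+s,1}^2)^2+\sum_{i=1}^{r+s}(\|w_i\|^2-1)^2 .
$$

For unit vectors $\omega_1,\dots,\omega_r\in\mathbb R^2$, let

$$
\mu(\omega)=\min\{W(w)\mid w_i\in\mathbb R\omega_i,\ i=1,\dots,r\}.
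$$

The minimum exists because $W$ is coercive, and it is at most $W(0)$. It is zero exactly when $P(x,y)=0$ has a solution $y\in[0,1]^s$ for $x_i=\omega_{i,1}^2$. Thus (2.2) is true exactly when $\sup\mu=0$.

Apply Lemma 3.1 to $\{\gamma\mid\exists\omega:\mu(\omega)>\gamma\}$. It gives an integer $M$, computable in polynomial time and polynomially bounded, such that

$$
\sup\mu>0\quad\Longrightarrow\quad\sup\mu>\delta:=2^{-2^M}. \tag{5.1}
$$

Let $z_1,\dots,z_{2(r+s)}$ be the coordinates of $w$. Using $M$ squarings for $\delta$, compute $z_N=\delta-W(w)$ by polynomially many steps

$$
z_j=q_j(z_1,\dots,z_{j-1}),\qquad2(r+s)<j\le N, \tag{5.2}
$$

where each $q_j$ has degree at most two.

Now regard $z_0,\dots,z_N$, $\eta_1,\dots,\eta_r$, $\xi_1,\xi_2$ as independent variables, and continue to write $w$ for $(z_1,\dots,z_{2(r+s)})$. Define the quadratic forms $H=(A,B,C)$ by

$$
\begin{aligned}
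A_i&=\eta_iw_i\in\mathbb R^2,&&1\le i\le r,\\
B_j&=z_0z_j-z_0^2\,q_j(z_1/z_0,\dots,z_{j-1}/z_0),&&2(r+s)<j\le N,\\
C_1&=z_0z_N-\xi_1^2,\\
C_2&=(r+s+1)z_0^2-\|w\|^2-\xi_2^2.
\end{aligned}
$$

We claim that $(a,b,c)$ is a value of $H$ whenever $a_i\in\mathbb R\omega_i$ for all $i$ and $\mu(\omega)=0$. Choose $\bar w$ with $W(\bar w)=0$ and $\bar w_i=\pm\omega_i$ for $i\le r$. For $R>0$, start from $\bar w$ and run the perturbed recursion

$$
\bar z_j=q_j(\bar z_1,\dots,\bar z_{j-1})+b_j/R^2 .
$$

Then $\bar z_N\to\delta>0$ as $R\to\infty$. Put $z_0=R$ and $z_j=R\bar z_j$ for $1\le j\le N$. This gives $B=b$, while

$$
z_0z_N=R^2\bar z_N\to\infty,\qquad(r+s+1)z_0^2-\|w\|^2=R^2\to\infty.
$$

For large $R$ we can choose $\xi_1,\xi_2$ so that $C=c$. We then choose the $\eta_i$ so that $A=a$. The claim follows, and with it (b).

Since $P(0,y)=0$, some $\omega$ always has $\mu(\omega)=0$. By the claim, every vector $(0,b,c)$ is a value of $H$. The block $A$ alone takes all values, so (a) follows.

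Suppose that (2.2) is false. By (5.1), choose $\omega$ with $\mu(\omega)>\delta$. Assume that, along some sequence of points,

$$
A\to\omega,\qquad B\to0,\qquad C\to(0,1).
$$

Since $C_2\to1$, eventually $|z_0|$ is bounded away from zero and $w/z_0$ is bounded. Passing to a subsequence, let $w/z_0\to\bar w$. As $B_j/z_0^2\to0$, induction along (5.2) gives

$$
z_N/z_0\to\delta-W(\bar w).
$$

Also $z_N/z_0\ge C_1/z_0^2\to0$, so $W(\bar w)\le\delta$.

Finally, $\det(A_i,w_i/z_0)=0$ gives $\bar w_i\in\mathbb R\omega_i$ in the limit. Thus $\mu(\omega)\le\delta$, a contradiction. This proves (c). □

**Corollary 5.1.** *For homogeneous quadratic maps $\mathbb R^d\to\mathbb R^n$, with $d$ and $n$ part of the input, the following are $\forall\exists\mathbb R$-complete:*

(i) *surjectivity;*

(ii) *each of (C0)–(C3) on $\mathbb R^d$;*

(iii) *property (C3) on the closed Euclidean unit ball.*

**Proof.** Membership follows from the definitions, and hardness of (i) follows from Theorem 5.1. For (ii) and (iii), put $f=(H,-H)$.

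If the sentence is true, $f(\mathbb R^d)$ is a linear subspace. Each of its elements has the form $kf(z)$ with $k>0$ and $\|z\|\le1$. Hence all the listed properties hold.

If it is false, choose $b$ outside the closure of the range of $H$. By (a) and homogeneity, there are $x,y$ in the ball and $\gamma>0$ with $\frac12H(x)+\frac12H(y)=\gamma b$. Inequality (2.1) for $f$ would give

$$
\|H(\sqrt k\,z)-\gamma b\|_\infty\le\epsilon,
$$

which is impossible for small $\epsilon$. So (C3) fails on both domains. □

**Corollary 5.2.** *For (P) with quadratic data on the closed Euclidean unit ball, (H3) is $\forall\exists\mathbb R$-complete. It remains hard when $G=e$, there are no constraints $h_j$, and a saddle point of $GL$ is given.*

**Proof.** Membership is proved as in Theorem 4.1. For hardness, take $F=(H,-H)$ and $G=e$. Then $\bar\theta=0$, attained at $x=0$. For $\bar u=e/p$, all $x$, and all $u$ in the unit simplex, we have $GL(0,u)=0=GL(x,\bar u)$. So $(0,\bar u)$ is a saddle point. Hypothesis (H3) is property (C3) for $(H,-H)$, which holds exactly when (2.2) is true. □

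**Remark 5.1.** Corollary 5.1 strengthens the NP-hardness theorem of [8] to an exact classification. On the ball, its proof depends on the factor $k$ in Definition 2.1 being unbounded. It does not determine the complexity of (C0)–(C2) for quadratic maps on that domain.
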